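# SADDLE POINTS FROM FUNCTION VALUES AT A NEAR-OPTIMAL, DIMENSION-FREE RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pointwise bound on the trace norm of the Hessian removes the dimension from zeroth-order minimization. The proof rests on a descent inequality, which has no counterpart in min-max problems. We show that the dimension can be removed there as well. Let $f$ be an unconstrained $C^2$ convex-concave function whose Hessian has trace norm at most $H$ everywhere, with a saddle point within distance $R$ of the start. Given these bounds, $\tilde O(1+HR/\epsilon)$ exact function values yield a point of gradient norm at most $\epsilon$ with probability $2/3$. The hidden logarithms do not involve the dimension. This is the optimal first-order rate with the smoothness constant replaced by $H$. Two-point stochastic feedback with gradient variance $\sigma^2$ multiplies the count by $1+\sigma^2/\epsilon^2$. If the mixed block of the Hessian is bounded only in Schatten $p$-norm, by $S$, with $1\le p\le2$, it contributes $(SR/\epsilon)^p$. In sufficiently high dimension these rates are optimal up to logarithms, and for $p>2$ no dimension-free rate exists. The method feeds Gaussian two-point estimates into a fractional integrator.

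## 1 INTRODUCTION

Black-box adversarial training, robust design and zero-sum games lead to problems $\min_x\max_y f(x,y)$ in which only values of $f$ can be observed (Liu et al., 2020). Suppose that $f$ is convex-concave and $L$-smooth, with a saddle point at distance at most $R$. Anchored extragradient reaches gradient norm $\epsilon$ with $O(LR/\epsilon)$ gradients (Yoon & Ryu, 2021). In dimension $d$, finite differences turn this into $O(dLR/\epsilon)$ function values.

For minimization, the factor $dL$ can be replaced by a spectral quantity (Yue et al., 2023; Malladi et al., 2023). Anonymous (2026) showed that a bound $H$ on the trace norm of the Hessian at each point is enough, however the eigenvectors move. A Gaussian step is long, but it changes the objective little, and the objective itself measures progress.

A game has no such measure. Analyses of min-max methods usually track the distance to a solution, and isotropic noise increases the squared distance by an amount proportional to $d$. In addition, the coupling between the players creates oscillations at many frequencies. The noise excites all of them, and plain descent-ascent damps none.

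We show that neither difficulty costs more than logarithmic factors. Our contributions, for unconstrained $C^2$ convex-concave problems with known parameter bounds, are the following.

- Under a pointwise trace-norm bound $H$, we reach gradient norm $\epsilon$ and restricted duality gap $\epsilon R$ with $\tilde O((1+HR/\epsilon)(1+\sigma^2/\epsilon^2))$ function values, with probability $2/3$. With exact values and a global error bound, the convergence is linear. To our knowledge, this dimension-free rate is new even for bilinear games.
- We allow the coupling between the players to be bounded only in Schatten $p$-norm, $1\le p\le 2$, at the cost of the exponent $p$ in the corresponding term.
- We prove lower bounds that match up to logarithms in high dimension, and we show that the restriction $p\le2$ is necessary.

## 2 RELATED WORK

**Curvature conditions for zeroth-order minimization.** Yue et al. (2023) measure complexity by sums of powers of Hessian eigenvalues. Malladi et al. (2023) and Zhang et al. (2024) assume a low-trace matrix that dominates the Hessian, and Ye et al. (2025) obtain trace-dependent rates by sketching. The closest work is Anonymous (2026), whose pointwise condition is our starting point. Peng et al. (2026) give related upper bounds and matching randomized lower bounds. All of these concern minimization.

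**Min-max methods.** With gradients, the duality gap is treated by Nemirovski (2004), the gradient norm by Diakonikolas (2020) and Yoon & Ryu (2021), and the stochastic gradient norm by Chen & Luo (2024). The gradient-free guarantees of Liu et al. (2020) and Beznosikov et al. (2020) depend on the dimension. Dorn et al. (2026) prove lower bounds for gradient-free convex and saddle-point problems.

**Multipliers and fractional integration.** Our stability argument uses the multipliers of Zames & Falb (1968) and Willems & Brockett (1968). Lessard et al. (2016) applied such multipliers to optimization, and exponentially weighted versions appear in Boczar et al. (2015). Obtaining a uniform phase margin from an integrator of fractional order goes back to Bode (1945), and our coefficients are the standard ones of discrete fractional integration (Lubich, 1986). What we add is a dimension-free treatment of isotropic noise in this nonlinear feedback loop.

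## 3 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{S_p}$ for the Schatten $p$-norm, and $\|\cdot\|_*=\|\cdot\|_{S_1}$. For a random vector, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ denotes absolute constants.

### 3.1 PROBLEM SETTING AND ASSUMPTIONS

Write $z=(x,y)\in\mathbb R^d$, and let $F=(\nabla_xf,-\nabla_yf)$, with Jacobian $F'$. The starting point is $z_0=(x_0,y_0)$.

**Assumption 3.1 (Convex-concave problem).** The function $f$ is $C^2$, convex in $x$ and concave in $y$. It has a saddle point $z^*$ with $\|z^*-z_0\|\le R$.

Thus $F$ is monotone: $\langle F(z)-F(z'),z-z'\rangle\ge0$. We measure accuracy by $\|\nabla f(z)\|=\|F(z)\|$ and by
$$\mathrm{Gap}(z)=\max_{\|y'-y_0\|\le R}f(x,y')-\min_{\|x'-x_0\|\le R}f(x',y).$$
Assumption 3.1 gives
$$0\le \mathrm{Gap}(z)\le\langle F(z),z-z_0\rangle+\sqrt2R\|F(z)\|.\tag{1}$$

**Assumption 3.2 (Pointwise spectral condition).** There are $H\ge\mu>0$ such that
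$$\operatorname{Tr}\big[\lambda F'(z)(\lambda I+F'(z))^{-1}\big]\le H\qquad\text{for all }z\in\mathbb R^d,\ \lambda\ge\mu .$$

The scale $\mu$ will determine the accuracy. The following familiar bounds imply this condition.

**Lemma 3.3.** *Let Assumption 3.1 hold.*

*(i) If $\|\nabla^2f\|_*\le H$ everywhere, Assumption 3.2 holds for every $\mu\in(0,H]$.*

*(ii) Suppose that $p\in[1,2]$ and that, everywhere,*
$$\operatorname{Tr}\nabla^2_{xx}f-\operatorname{Tr}\nabla^2_{yy}f\le H_0,\qquad\|\nabla^2_{xy}f\|_{S_p}\le S.\tag{2}$$
*Then Assumption 3.2 holds for every $\mu>0$ with $H=\mu+H_0+2\mu^{1-p}S^p$.*

**Assumption 3.4 (Two-point feedback).** The algorithm draws independent samples $\xi$ and evaluates $f(\cdot;\xi)$ at two points per sample. Each $f(\cdot;\xi)$ has an $L$-Lipschitz gradient. The corresponding fields satisfy $\mathbb EF(z;\xi)=F(z)$ and $\|F(z;\xi)-F(z)\|_2\le\sigma$ for all $z$.

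The constant $L$ affects only the finite-difference radius. Exact values are the case $\sigma=0$, where $L=4H$ is valid by Lemma A.1.

### 3.2 ALGORITHM

Given $H,\mu,R,\sigma,L$, set
$$\ell=400+2\log\frac H\mu,\quad N=\Big\lceil\frac{\ell^2H}{\mu}\Big\rceil,\quad\rho=1-\frac1N,\quad\alpha=1-\frac1\ell,\quad h=\frac{1}{\mu N^{\alpha}},\quad s_t=\frac{HR}{\sqrt\ell}\rho^t .$$
Let $T$ be the least integer with $\rho^T\le\mu/(4H)$. Define $c_j\in(0,1]$ by $(1-X)^{-\alpha}=\sum_{j\ge0}c_jX^j$. For a sufficiently large absolute constant $C_0$, the probe budget is
$$n_*=\Big\lceil C_0\frac H\mu\Big(\ell^5+\frac{\ell^3\sigma^2}{\mu^2R^2}\Big)\Big\rceil .\tag{3}$$

**Gaussian estimator with a prescribed noise level.** A *probe* at a point $w$ and level $s$ draws independent $\xi$, $u=(u_x,u_y)\sim\mathcal N(0,I_d)$ and $\eta\sim\mathcal N(0,1)$. With $\tilde u=(u_x,-u_y)$, it computes
$$a=\frac{f(w+\nu\tilde u;\xi)-f(w-\nu\tilde u;\xi)}{2\nu}+s\eta,\qquad\nu=\frac{s}{10n_*L\|u\|^2}.\tag{4}$$
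Let $m_0=\lceil(64\ell)^2+\sigma^2/s^2\rceil$. Take independent probes $(u_i,a_i)$ until the first $m\ge m_0$ for which $A_m=\sum_{i\le m}a_i^2\le s^2m^2$. With a fresh $u_0\sim\mathcal N(0,I_d)$, return
$$\mathrm{Est}(w,s)=\frac1m\sum_{i=1}^ma_iu_i+\sqrt{s^2-A_m/m^2}\;u_0 .$$

> **Algorithm 1: Zeroth-order fractional descent-ascent**
>
> For $t=1,\dots,T$:
> 1. $w_t=z_0-h\sum_{j=1}^{t-1}c_j\rho^{2j}\hat g_{t-j}$
> 2. $\hat g_t=\mathrm{Est}(w_t,s_t)$
> 3. $z_t=w_t-h\hat g_t$
>
> Output $\hat z=z_t$ for $t$ uniform on $\{T-N+1,\dots,T\}$. If more than $n_*$ probes are requested, stop and output $z_0$.

The choice $\alpha=\rho=1$ would give ordinary descent-ascent.

## 4 CONVERGENCE ANALYSIS

We state the main theorem and derive the query complexities from it. The proofs are in Appendix A.

**Theorem 4.1 (Dimension-free convergence).** *Under Assumptions 3.1, 3.2 and 3.4, Algorithm 1 uses at most $2n_*$ function values. With probability at least $2/3$,*
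$$\|\nabla f(\hat z)\|\le C\ell\mu R\qquad\text{and}\qquad\mathrm{Gap}(\hat z)\le C\ell^2\mu R^2 .$$

**Corollary 4.2 (Query complexity).** *Let Assumptions 3.1 and 3.4 hold, and let $\epsilon>0$. Consider either of the following cases.*

*(i) $\|\nabla^2f\|_*\le H$ everywhere, and $k=HR/\epsilon$.*

*(ii) Condition (2) holds with $p\in[1,2]$, and $k=H_0R/\epsilon+(SR/\epsilon)^p$.*

*For a suitable $\mu$, Algorithm 1 attains $\|\nabla f(\hat z)\|\le\epsilon$ and $\mathrm{Gap}(\hat z)\le\epsilon R$ with probability at least $2/3$, using*
$$\tilde O\Big((1+k)\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big)$$
*function values. Here $\tilde O$ hides only a constant and a fixed power of $\log(2+k)$.*

For games, an error bound plays the role of the Polyak–Łojasiewicz condition. It holds for strongly convex-strongly concave functions and for solvable bilinear games of any rank. Let $Z^*$ be the set of saddle points.

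**Corollary 4.3 (Linear convergence).** *Let Assumption 3.1 hold, with exact function values. Suppose that $\|\nabla^2f(z)\|_*\le H$ and $\|\nabla f(z)\|\ge\kappa\operatorname{dist}(z,Z^*)$ for all $z$, with known $0<\kappa\le H$. For every integer $J\ge1$ and $\delta\in(0,1)$, a restarted version of Algorithm 1 finds a point within $2^{-J}R$ of $Z^*$, with probability at least $1-\delta$, using*
$$O\Big(\frac H\kappa\,J\,\log^6\frac{2H}\kappa\,\log^2\frac{2J}\delta\Big)$$
*function values.*

**Remark 4.4 (Comparison with finite differences).** An $L$-smooth function has Hessian trace norm at most $dL$. With exact values, Corollary 4.2(i) therefore always matches the classical $O(dLR/\epsilon)$ up to logarithms, and it replaces $dL$ by $H$. The queries and the output may lie far outside the ball of radius $R$.

**Remark 4.5 (Monotone operators).** The proof of the bound on $\|F(\hat z)\|$ never uses a potential. It applies to any $C^1$ monotone field that has a zero within distance $R$ and satisfies Assumption 3.2, given probes of $\langle F(w),u\rangle$. In a smooth monotone game, such a probe takes two evaluations of each player's loss.

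**Proof outline.** The estimator equals $F(w_t)$, plus an exactly Gaussian vector, plus a remainder of dimension-free norm (Lemma A.3). We apply monotonicity to all pairs of iterates, with weights given by a fractional Laplacian in time. The product of this Laplacian and the integrator is a unitary operator $Q$ with real part at least $1/\ell$. This bounds the weighted energy of $F(z_t)$ by its correlation with the filtered noise (Lemma A.4).

Cauchy–Schwarz would bound that correlation with a loss of $\sqrt d$. Instead, Lemma A.2 bounds the correlation of $F(z)$ with a Gaussian vector whenever $z$ is a short, arbitrarily dependent displacement of a Gaussian point. The kernel of $Q$ decays like $1/j$, so each dyadic range of lags up to $N$ contributes at most the same amount. There are $O(\ell)$ such ranges, and the longer lags sum geometrically (Lemma A.5).

## 5 HARD INSTANCES

### 5.1 LOWER BOUNDS

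The first bound uses an unknown center, a standard device (Duchi et al., 2015; Peng et al., 2026). Let $x,y\in\mathbb R^m$, $z_0=0$, $a=30\epsilon/R$, $\|\theta\|\le R$ and $\xi\sim\mathcal N(0,\sigma^2I_m/m)$. Consider the two families
$$f_\theta(x,y;\xi)=\langle y,a(x-\theta)+\xi\rangle,\qquad f_\theta(x,y;\xi)=\tfrac a2\|x\|^2-\langle x,a\theta-\xi\rangle.\tag{5}$$
The first satisfies (2) with $H_0=0$ and $S=am^{1/p}$. The second satisfies it with $H_0=am$ and $S=0$. Both have Hessian trace norm at most $2am$.

**Proposition 5.1.** *Fix either family. Suppose that a randomized algorithm uses at most $n$ samples, each at no more than two points. Suppose that, for every $\theta$, its output satisfies $\|\nabla f_\theta\|\le\epsilon$ or $\mathrm{Gap}\le\epsilon R/60$ with probability at least $2/3$. Then*
$$n>m\max\Big\{\frac14,\frac{\sigma^2}{900\epsilon^2}\Big\}.$$

Take the largest $m$ allowed by the curvature bounds, and pad with unused coordinates. It follows that Corollary 4.2 is optimal up to logarithms whenever $k$ exceeds an absolute constant and each player has at least $k$ coordinates.

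**Proposition 5.2.** *Let $p>2$. Consider bilinear games on $\mathbb R^m\times\mathbb R^m$ with $R=1$, $H_0=0$ and $S\le2$. Any randomized algorithm that attains gradient norm $1/2$ on each of them with probability $2/3$, using $n$ exact values, has $2n+1\ge m^{1-2/p}/3$.*

### 5.2 COMPARISON WITH ENVELOPE CONDITIONS

As for minimization, the pointwise condition is weaker than a common dominating matrix. For $m\ge2$, let $\psi(x)=\log\sum_{i\le m}e^{x_i}-\frac1m\sum_ix_i$ and
$$f(x,y)=\psi(x)-\psi(y)+x^\top Ay,\qquad\|A\|_*\le1.$$
The origin is a saddle point, and $\|\nabla^2f\|_*\le4$ in every dimension. Each diagonal entry of $\nabla^2\psi$ reaches $1/4$ somewhere. Hence any matrix dominating $\nabla^2_{xx}f$ everywhere has trace at least $m/4$.

## 6 CONCLUSION

Under the pointwise bounds (2) with $p\le2$, we determined the high-dimensional query complexity of unconstrained convex-concave problems up to logarithms. We did not optimize the constants or the logarithms, and we report no experiments. The method stores its past estimates, and its finite-difference radius depends on $d$. Nonmonotone problems and independent additive noise in each evaluation are not covered.

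## REFERENCES

Anonymous. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

A. Beznosikov, A. Sadiev, and A. Gasnikov. Gradient-free methods with inexact oracle for convex-concave stochastic saddle-point problem. *MOTOR*, 2020.

R. Boczar, L. Lessard, and B. Recht. Exponential convergence bounds using integral quadratic constraints. *IEEE CDC*, 2015.

H. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.

J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

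Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

S. Liu et al. Min-max optimization without gradients: Convergence and applications to black-box evasion and poisoning attacks. *ICML*, 2020.

C. Lubich. Discretized fractional calculus. *SIAM J. Math. Anal.*, 1986.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

A. Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

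Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

J. Willems and R. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Autom. Control*, 1968.

H. Ye, X. Chang, and X. Chen. A unified zeroth-order optimization framework via oblivious randomized sketching. arXiv:2510.10945, 2025.

T. Yoon and E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm. *ICML*, 2021.

P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

L. Zhang, B. Li, K. Thekumparampil, S. Oh, and N. He. DPZero: Private fine-tuning of language models without backpropagation. *ICML*, 2024.

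## A PROOFS FOR SECTIONS 3 AND 4

Translate so that $z_0=0$. The parameter choices give $\log N\le\log(2\ell^2)+\log(H/\mu)\le\ell$ and $\rho^{N-1}\ge1/e$. Consequently
$$\mu hN=N^{1/\ell}\le3,\qquad hH\le\frac3{\ell^2},\qquad N\le T\le\ell N,\tag{6}$$
$$\frac\mu{8H}\le\rho^t\le\frac\mu H\qquad\text{for }T-N<t\le T.\tag{7}$$

*Proof of Lemma 3.3.* Let $A=F'(z)$. It has the same singular values as $\nabla^2f(z)$. Monotonicity gives $\|\lambda(\lambda I+A)^{-1}\|\le1$, which proves (i).

For (ii), each eigenvalue $a+ib$ of $A$ has $a\ge0$, and
$$\operatorname{Re}\frac{\lambda(a+ib)}{\lambda+a+ib}=\frac{\lambda a(\lambda+a)+\lambda b^2}{(\lambda+a)^2+b^2}\le a+\lambda\min\{1,b^2/\lambda^2\}\le a+\mu^{1-p}|b|^p .$$
The real parts sum to $\operatorname{Tr}A\le H_0$. The imaginary parts are the diagonal entries of the Hermitian matrix $(A-A^\top)/(2i)$ in a Schur basis of $A$. Hence $\sum|b|^p\le\|(A-A^\top)/2\|_{S_p}^p\le2S^p$. ∎

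### A.1 Gaussian estimates for monotone fields

We use standard facts on resolvents (Bauschke & Combettes, 2017, Ch. 23). For continuous monotone $F$ and $\lambda>0$, the map $I+F/\lambda$ is a bijection with nonexpansive inverse. The Yosida approximation $F_\lambda=F\circ(I+F/\lambda)^{-1}$ satisfies
$$F_\lambda\big(z+F(z)/\lambda\big)=F(z),\qquad\langle F_\lambda(v)-F_\lambda(v'),v-v'\rangle\ge\tfrac1\lambda\|F_\lambda(v)-F_\lambda(v')\|^2.\tag{8}$$
By the inverse function theorem, $F_\lambda$ is $C^1$. Its Jacobian at $z+F(z)/\lambda$ is the matrix in Assumption 3.2. Thus $0\le\operatorname{div}F_\lambda\le H$ for $\lambda\ge\mu$.

**Lemma A.1.** *The field $F$ is $4H$-Lipschitz. For $w\in\mathbb R^d$, $b\ge0$ and $u\sim\mathcal N(0,I_d)$,*
$$\|F(w+bu)-F(w)\|_2\le6Hb.$$

*Proof.* Let $A=F'(z)$, $\lambda=\max\{\mu,\|A\|\}$ and $Y=\lambda A(\lambda I+A)^{-1}$. Differentiating (8) gives $Y^\top Y\preceq\lambda(Y+Y^\top)/2$, so $\|Y\|^2\le\lambda H$. Since $A=Y(I+A/\lambda)$, we get $\|A\|^2\le4\lambda H$. As $\mu\le H$, this implies $\|A\|\le4H$.

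Now take $\lambda=8H$, $v=w+F(w)/\lambda$ and $D=F(w+bu)-F(w)$. By (8), $D=F_\lambda(v+bu+D/\lambda)-F_\lambda(v)$. The map $F_\lambda$ is $4H$-Lipschitz, so $\|D\|\le2\|F_\lambda(v+bu)-F_\lambda(v)\|$. By (8) and Gaussian integration by parts,
$$\mathbb E\|F_\lambda(v+bu)-F_\lambda(v)\|^2\le\lambda\,\mathbb E\langle F_\lambda(v+bu),bu\rangle\le\lambda Hb^2 .$$
Hence $\mathbb E\|D\|^2\le32H^2b^2$. ∎

The next lemma is the source of the independence of $d$.

**Lemma A.2 (Decoupling).** *Let $U,V$ be centered and jointly Gaussian, with $\mathbb EVV^\top=b^2I$ and $\mathbb EUV^\top=cI$. Let $r$ be any square-integrable random vector, possibly dependent on them. Fix $w,g\in\mathbb R^d$ and put $z=w+U+r$. For every $\lambda\ge\mu$,*
$$|\mathbb E\langle F(z),V\rangle|\le H|c|+b\sqrt{H/\lambda}\;\|F(z)-g+\lambda r\|_2 .$$

*Proof.* Put $v=w+g/\lambda+U$ and $r'=r+(F(z)-g)/\lambda$, so that $F(z)=F_\lambda(v+r')$. For $\beta>0$ let $D=F_\lambda(v+r')-F_\lambda(v+\beta V)$. By (8),
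$$\beta\langle D,V\rangle\le\langle D,r'\rangle-\|D\|^2/\lambda\le\lambda\|r'\|^2/4 .$$
Gaussian integration by parts gives
$$\mathbb E\langle F_\lambda(v+\beta V),V\rangle=(c+\beta b^2)\,\mathbb E\operatorname{div}F_\lambda(v+\beta V)\le H(|c|+\beta b^2).$$
Therefore $\mathbb E\langle F(z),V\rangle\le H|c|+\beta Hb^2+\lambda\|r'\|_2^2/(4\beta)$. Take the infimum over $\beta$, and repeat the argument with $-V$. ∎

### A.2 The estimator

We first analyze the *ideal run*. It has no probe budget, and its probes are $a=\langle F(w;\xi),u\rangle+s\eta$ in place of (4).

**Lemma A.3.** *With ideal probes, after enlarging the probability space, $\mathrm{Est}(w,s)=F(w)+sW+\Delta$, where $W\sim\mathcal N(0,I_d)$ and*
$$\|\Delta\|_2\le\frac{\|F(w)\|}{16\ell}+4s,\qquad\mathbb Em\le2m_0+1+\frac{\|F(w)\|^2+\sigma^2}{s^2}.$$

*Proof.* In $\mathbb R^{d+1}$ let $g_i=(F(w;\xi_i),s)$ and $\bar u_i=(u_i,\eta_i)$. Then $a_i=\|g_i\|\beta_i$, where $\beta_i=\langle g_i,\bar u_i\rangle/\|g_i\|$ is standard normal and independent of $g_i$. Put
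$$K=\mathbb Ea_i^2=\mathbb E\|g_i\|^2\le\|F(w)\|^2+\sigma^2+s^2.$$
Draw fresh standard normals $\beta_i'$ and set $\bar u_i'=\bar u_i+(\beta_i'-\beta_i)g_i/\|g_i\|$. These vectors are independent standard Gaussians, and their sequence is independent of $(a_i)_{i\ge1}$. Moreover,
$$a_i\bar u_i=a_i\bar u_i'+X_i,\qquad X_i=\beta_i(\beta_i-\beta_i')g_i .$$

Define $sW$ by the formula for $\mathrm{Est}(w,s)$, with $u_i$ replaced by the first $d$ coordinates of $\bar u_i'$ for $i\ge1$. Given $(a_i)$, this vector is centered Gaussian with covariance exactly $s^2I_d$.

The remainder $\Delta$ consists of the first $d$ coordinates of $\frac1m\sum_{i\le m}X_i-\mathbb EX_1$. The $X_i$ are i.i.d. with mean $(F(w),s)$ and second moment $4K$. Their averages form a reversed martingale, so Doob's $L^2$ maximal inequality gives $\mathbb E\|\Delta\|^2\le16K/m_0$. This implies the first bound.

For $n\ge m_0$ let $m'=\min\{m,n\}$. If $m'>m_0$, the stopping rule failed at $m'-1$. Hence $s^2(m'-m_0)^2\le A_{m'}$ in all cases. Wald's identity and Jensen's inequality give $s^2(\mathbb Em'-m_0)^2\le K\,\mathbb Em'$, so $\mathbb Em'\le2m_0+K/s^2$. Letting $n\to\infty$ proves the second bound, and shows that $m$ is finite almost surely. ∎

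Apply this lemma conditionally at each step. We obtain a filtration $(\mathcal F_t)$ and adapted decompositions
$$\hat g_t=F(w_t)+s_tW_t+\Delta_t,\qquad1\le t\le T,$$
where $W_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$. By induction, all iterates are square integrable.

### A.3 The energy inequality

For the analysis, extend the run to all $t\in\mathbb Z$.

- For $t\le0$, put $\hat g_t=z_t=0$.
- For $t>T$, define $w_t$ as in Algorithm 1, let $z_t$ solve $z_t+hF(z_t)=w_t$, and put $\hat g_t=F(z_t)$.

Set $W_t=0$ outside $[1,T]$. Let $\mathcal F_t$ be trivial for $t\le0$ and equal to $\mathcal F_T$ for $t>T$. Then $z_t=-h\sum_{j\ge0}c_j\rho^{2j}\hat g_{t-j}$ for every $t$.

Let $\mu'=(1-\rho^2)^\alpha/h\le2\mu$. Let $\bar z$ solve $F(\bar z)+\mu'\bar z=0$, and write $\bar F=F(\bar z)$. Monotonicity between $\bar z$ and $z^*$ gives $\|\bar z\|\le R$, so $\|\bar F\|\le2\mu R$. Define
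$$\phi_t=\rho^{-t}(F(z_t)-\bar F),\qquad\zeta_t=\rho^{-t}(z_t-\bar z),\qquad v_t=\rho^{-t}(\hat g_t-F(z_t)),\qquad e_t=v_t-s_0W_t .$$
Let $B$ be the shift $(B\phi)_t=\phi_{t-1}$. Put $\gamma_j=c_j\rho^j$ and $G=(I-\rho B)^{-\alpha}=\sum_j\gamma_jB^j$. Since $\bar z=-h\sum_jc_j\rho^{2j}\bar F$,
$$\zeta=-hG(\phi+v).\tag{9}$$
Norms and inner products of sequences are those of square-summable sequences on $\mathbb Z$. In particular, $\|\phi\|_2^2=\sum_t\mathbb E\|\phi_t\|^2$.

**Lemma A.4.** *We have $\|\phi\|_2<\infty$. There is a deterministic unitary operator $Q=\sum_{j\in\mathbb Z}q_jB^j$, with real coefficients $|q_j|\le1/\max\{1,|j|\}$, such that almost surely*
$$\|\phi\|^2/\ell\le-\langle\phi,Qv\rangle .$$

*Proof. Step 1: square summability.* The sequence $v$ vanishes after $T$ and decays geometrically as $t\to-\infty$, so $\|v\|_2<\infty$. Let $\phi^{(n)}$ be $\phi$ truncated to $t\le n$, which is square summable. Monotonicity gives $\langle\phi_t,\zeta_t\rangle\ge0$. Since $G$ is causal, summing over $t\le n$ and using (9) yields
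$$\langle\phi^{(n)},G\phi^{(n)}\rangle\le\|\phi^{(n)}\|\,\|Gv\|.$$
The Fourier symbol $(1-\rho e^{i\omega})^{-\alpha}$ of $G$ is continuous with strictly positive real part. Hence $\|\phi^{(n)}\|$ is at most a fixed multiple of $\|v\|$, uniformly in $n$. So $\|\phi\|_2$ and $\|\zeta\|_2$ are finite.

*Step 2: the multiplier.* Let $\Pi=\rho(B+B^{-1})/(1+\rho^2)$. Each power $P=\Pi^n$ is symmetric and banded, has nonnegative entries, and fixes the sequence $(\rho^{-t})$. Expanding around $(\bar z,\bar F)$ therefore gives
$$\langle\phi,(I-P)\zeta\rangle=\frac12\sum_{t,t'}P_{tt'}\,\rho^{-t-t'}\langle F(z_t)-F(z_{t'}),z_t-z_{t'}\rangle\ge0 .$$
By the binomial series, $(I-\Pi)^{\alpha/2}=\sum_{n\ge1}b_n(I-\Pi^n)$ with $b_n\ge0$ and $\sum_nb_n=1$. Thus $M=[(1+\rho^2)(I-\Pi)]^{\alpha/2}$ satisfies $\langle\phi,M\zeta\rangle\ge0$. With $Q=MG$, equation (9) gives
$$\langle\phi,Q\phi\rangle\le-\langle\phi,Qv\rangle.$$

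*Step 3: the symbol.* The symbol of $M$ is $|1-\rho e^{i\omega}|^\alpha$. That of $Q$ is therefore $e^{-i\alpha\vartheta(\omega)}$, where $\vartheta(\omega)=\arg(1-\rho e^{i\omega})\in(-\pi/2,\pi/2)$. It has modulus one and real part at least $\cos(\alpha\pi/2)=\sin(\pi/(2\ell))\ge1/\ell$. Parseval's identity gives the claimed inequality.

Finally, $\vartheta$ has one local maximum and one local minimum per period, so its total variation is at most $2\pi$. Integration by parts gives $|q_j|\le1/|j|$ for $j\ne0$, and clearly $|q_0|\le1$. ∎

Put $\Lambda=HR\sqrt N$. By (6), $s_0\sqrt T\le\Lambda$.

**Lemma A.5 (Correlation with the noise).**
$$s_0\,|\mathbb E\langle\phi,QW\rangle|\le\Lambda^2+5\Lambda\big(2\|\phi\|_2+\|e\|_2\big).$$

*Proof.* Only $T$ of the $W_t$ are nonzero, and $\|\phi\|_2<\infty$. Hence the expansion $\sum_{t,j}q_j\mathbb E\langle\phi_t,W_{t-j}\rangle$ converges absolutely. Terms with $j<0$ vanish, because $\phi_t$ is $\mathcal F_t$-measurable.

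Partition the lags $j\ge0$ into the blocks $I_\tau=\{j:\lfloor\tau/2\rfloor\le j<\tau\}$, for $\tau=1,2,4,\dots$. Then $\sum_{j\in I_\tau}q_j^2\le2/\tau$. Define $\lambda_\tau$ by $1/\lambda_\tau=h\sum_{j<\tau}\gamma_j$. Since $\gamma_j\le1$ and $\sum_j\gamma_j=N^\alpha$,
$$\lambda_\tau\ge\mu,\qquad1/\lambda_\tau\le h\min\{\tau,N\}.$$

Fix $t$ and $\tau$. By (9), $z_t=w+U+r$, where $w$ is $\mathcal F_{t-\tau}$-measurable and
$$U=-\rho^ths_0\sum_{j<\tau}\gamma_jW_{t-j},\qquad r=-\rho^th\sum_{j<\tau}\gamma_j(\phi+e)_{t-j}.$$
Let $V=\sum_{j\in I_\tau}q_jW_{t-j}$. The pair $(U,V)$ is Gaussian and independent of $\mathcal F_{t-\tau}$. Apply Lemma A.2 conditionally on $\mathcal F_{t-\tau}$, with $g=\bar F$ and $\lambda=\lambda_\tau$. Then take expectations, use Jensen's inequality and divide by $\rho^t$. Writing $\chi_t$ for the indicator of $1\le t\le T$, we get
$$|\mathbb E\langle\phi_t,V\rangle|\le hHs_0\sum_{j\in I_\tau}\gamma_j|q_j|\chi_{t-j}+\Big(\frac H{\lambda_\tau}\sum_{j\in I_\tau}q_j^2\chi_{t-j}\Big)^{1/2}\Big\|\phi_t-\sum_{j<\tau}\lambda_\tau h\gamma_j(\phi+e)_{t-j}\Big\|_2 .$$

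The weights $\lambda_\tau h\gamma_j$, $j<\tau$, are positive and sum to one. Sum over $t$, using Cauchy–Schwarz and the triangle inequality, and then sum over $\tau$:
$$s_0|\mathbb E\langle\phi,QW\rangle|\le hHs_0^2T\sum_{j\ge0}\gamma_j|q_j|+s_0\sqrt{2hHT}\,\big(2\|\phi\|_2+\|e\|_2\big)\sum_\tau\sqrt{\min\{1,N/\tau\}} .$$
The sum over $j$ is at most $1+\sum_{j\ge1}\rho^j/j=1+\log N\le2\ell$. The sum over $\tau$ is at most $\log_2N+5\le2\ell$. The claim follows from $hH\le3/\ell^2$ and $s_0\sqrt T\le\Lambda$. ∎

**Proposition A.6 (Energy bound).** *In the ideal run, $\|\phi\|_2\le30\ell\Lambda$ and $\|e\|_2\le19\Lambda$.*

*Proof.* For $1\le t\le T$ we have $z_t=w_t-hs_tW_t-h(F(w_t)+\Delta_t)$. Lemmas A.1 and A.3, with (6) and $\ell\ge400$, give
$$\|F(z_t)-F(w_t)\|_2\le6hHs_t+4hH\big(\|F(w_t)\|_2+\|\Delta_t\|_2\big)\le\frac{\|F(w_t)\|_2}{16\ell}+s_t .$$
In particular, $\|F(w_t)\|_2\le2\|F(z_t)\|_2+2s_t$. By (7), $\rho^{-t}\|\bar F\|\le16HR$ for $t\le T$. Hence
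$$\rho^{-t}\|F(w_t)\|_2\le2\|\phi_t\|_2+32HR+2s_0.\tag{10}$$
Since $\rho^te_t=F(w_t)-F(z_t)+\Delta_t$, we obtain
$$\|e_t\|_2\le\frac{\rho^{-t}\|F(w_t)\|_2}{8\ell}+5s_0\le\frac{\|\phi_t\|_2}{4\ell}+7s_0 .$$
For $t\le0$ we have $e_t=-\rho^{-t}F(0)$, where $\|F(0)\|\le4HR$. For $t>T$ we have $e_t=0$. Therefore
$$\|e\|_2\le\|\phi\|_2/(4\ell)+11\Lambda.\tag{11}$$

Write $X=\|\phi\|_2$, which is finite. Lemmas A.4 and A.5 and the unitarity of $Q$ give
$$\frac{X^2}\ell\le X\|e\|_2+\Lambda^2+5\Lambda(2X+\|e\|_2)\le\frac{X^2}{4\ell}+22\Lambda X+56\Lambda^2 .$$
This forces $X\le30\ell\Lambda$. The bound on $e$ follows from (11). ∎

### A.4 Proofs of the main results

*Proof of Theorem 4.1.* We bound the gradient, the gap and the number of probes in the ideal run, and then compare it with the actual run.

*Gradient.* By (7) and Proposition A.6,
$$\|F(\hat z)\|_2\le\|\bar F\|+\frac{\mu}{H\sqrt N}\|\phi\|_2\le31\ell\mu R.\tag{12}$$

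*Gap.* Fix $T-N<t\le T$. By (9), $z_t=\bar z+U+r$, with $U=-\rho^ths_0(GW)_t$ and $r=-\rho^th(G(\phi+e))_t$. Note that $\sum_j\gamma_j^2\le N$. By (6) and (7), the Gaussian vector $U$ has covariance $b^2I$ with $Hb^2\le\mu R^2$. Likewise,
$$\|r\|_2\le\frac\mu Hh\sqrt N\,(\|\phi\|_2+\|e\|_2)\le93\ell R .$$
Lemma A.2 with $V=U$, $g=0$ and $\lambda=\mu$ gives
$$\mathbb E\langle F(z_t),U\rangle\le\mu R^2+R\big(\|F(z_t)\|_2+\mu\|r\|_2\big).$$
Also $\mathbb E\langle F(z_t),\bar z+r\rangle\le94\ell R\|F(z_t)\|_2$. Average over $t$ and use (1) and (12). This gives $\mathbb E\,\mathrm{Gap}(\hat z)\le C\ell^2\mu R^2$.

*Number of probes.* By (7), $\sum_{t=1}^Ts_t^{-2}\le64\ell N/(\mu R)^2$. By Lemma A.3 and (10), the expected number of probes is at most
$$C\Big(\ell^2T+\frac{\|\phi\|_2^2+TH^2R^2}{s_0^2}+\sigma^2\sum_{t=1}^Ts_t^{-2}\Big)\le CN\Big(\ell^3+\frac{\ell\sigma^2}{\mu^2R^2}\Big).$$
This is at most $n_*/20$ when $C_0$ in (3) is large enough. Apply Markov's inequality three times. With probability at least $17/20$, the ideal run uses at most $n_*$ probes and satisfies both bounds of the theorem.

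*Finite differences.* The difference quotient in (4) is within $\nu L\|u\|^2/2=s/(20n_*)$ of $\langle F(w;\xi),u\rangle$. Given the past, $\xi$ and $u$, the actual and ideal probes are Gaussian with variance $s^2$. Their total variation distance is therefore at most $1/(20n_*)$. The algorithm uses only the pairs $(u,a)$. So the two runs can be coupled to agree through their first $n_*$ probes, except with probability $1/20$. The actual run thus succeeds with probability at least $4/5$. ∎

*Proof of Corollary 4.2.* Take $\mu=\epsilon/(C_1R\log^2(2+k))$ and apply Lemma 3.3. In case (i), replace $H$ by $H+\mu$. In both cases the resulting parameters satisfy $H/\mu\le1+2kC_1^2\log^4(2+k)$. Hence $\ell\le C(\log(2+k)+\log C_1)$. For a large absolute constant $C_1$, the two bounds of Theorem 4.1 are at most $\epsilon$ and $\epsilon R$. The count follows from (3). ∎

*Proof of Corollary 4.3.* It suffices to halve a known bound $R'$ on the distance to $Z^*$, with failure probability at most $\delta/J$. Take $\mu=\kappa/(C_1\log(2H/\kappa))$ with $C_1$ large. By Theorem 4.1, one run costs $O((H/\kappa)\log^6(2H/\kappa))$ values and attains $\|F\|\le\kappa R'/16$ with probability $2/3$.

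Make $O(\log(2J/\delta))$ independent runs. At each output, compute the root mean square of $O(\log(2J/\delta))$ Gaussian difference quotients, each with finite-difference error at most $\kappa R'/16$. By chi-square tail bounds, the following hold together with probability at least $1-\delta/J$: some run succeeds, and every estimate lies between $\|F\|/2-\kappa R'/16$ and $2\|F\|+\kappa R'/16$. The output with the smallest estimate then has $\|F\|\le\kappa R'/2$. By the error bound, it lies within $R'/2$ of $Z^*$. ∎

## B PROOFS FOR SECTION 5

*Proof of Proposition 5.1.* In both families, $\|\nabla f_\theta(x,y)\|\ge a\|x-\theta\|$. The gap is at least $aR\|x-\theta\|$ in the first family and at least $\frac a2\|x-\theta\|^2$ in the second. Success therefore implies $\|\hat x-\theta\|\le R/30$.

Draw $\theta\sim\mathcal N(0,R^2I_m/(10m))$. Then $\|\theta\|\le R$ with probability at least $0.9$, so $\Pr(\|\hat x-\theta\|\le R/30)\ge0.6$.

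Each sample reveals at most two orthonormal coordinates of $a\theta-\xi$. Let $P$ be the sum of the rank-one projections onto all revealed directions. Its rank and trace are at most $2n$. Condition on the random seed and the transcript. The posterior of $\theta$ is Gaussian. For $\sigma>0$ its precision is
$$\frac{10m}{R^2}I+\frac{a^2m}{\sigma^2}P.$$
For $\sigma=0$ it retains the prior variance on $\ker P$.

If $n\le m/4$, at least $m/2$ eigenvalues of $P$ vanish. If $n\le m\sigma^2/(aR)^2$, at least $m/2$ of them are at most $4\sigma^2/(aR)^2$. In either case, $j=\lceil m/2\rceil$ principal variances of the posterior are at least $R^2/(14m)$. A ball of given radius has the largest Gaussian measure when it is centered at the mean. Hence
$$\Pr(\|\hat x-\theta\|\le R/30)\le\Pr(\chi_j^2\le j/32)\le(e/32)^{j/2}<0.3,$$
a contradiction. Since $aR=30\epsilon$, the claim follows. ∎

*Proof of Proposition 5.2.* Let $\theta$ be uniform on the unit sphere, and put $a=m^{-1/p}$. Define
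$$f(x,y)=y^\top A(x-\theta),\qquad A=\theta\theta^\top+a(I-\theta\theta^\top).$$
Then $(\theta,0)$ is a saddle point and $\|A\|_{S_p}\le2$. A value $f(x,y)$ depends on $\theta$ only through $\langle\theta,x\rangle$ and $\langle\theta,y\rangle$.

Apply Gram–Schmidt to the $2n$ query vectors, followed by $\hat x$. Given the coordinates of $\theta$ revealed so far, its remaining component has a rotation-invariant law. These adaptively chosen coordinates therefore have the same joint law as fixed orthonormal coordinates. It follows that the squared cosine of the angle between $\hat x$ and $\theta$ has expectation at most $(2n+1)/m$.

On success, $\|A(\hat x-\theta)\|\le1/2$. Then $\langle\hat x,\theta\rangle\ge1/2$, and the component of $\hat x$ orthogonal to $\theta$ has norm at most $1/(2a)$. The squared cosine is thus at least $a^2/2$. Therefore $(2n+1)/m\ge a^2/3$, which is the claim. ∎
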